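\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[british]{babel}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title[How large must the diffeomorphism be?]{How large must the diffeomorphism be?\\ Sharp size laws for diffeomorphic Markov chain Monte Carlo}
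\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diffeomorphic MCMC flattens a target by a tuned change of variables and then samples from the result. We determine, up to powers of $\log d$, the best worst-case performance of any family of changes of variables on $\R^d$ whose members are described by $e^k$ bits.

For log-concave targets with polynomially bounded Lipschitz constant and second moment, the optimal Kullback--Leibler error is $d/k$. It is attained by triangular polynomial maps, which can be tuned by convex optimisation. For well-conditioned targets the optimal error is $d/k^2$, so that $\exp(d^{1/2+o(1)})$ bits are necessary and sufficient to flatten all of them.

On well-conditioned targets the optimal warm-start mixing time has a phase transition. While $k$ is below $\sqrt d$, it is $d/k$ for gradient-free Metropolis--Hastings proposals and $\sqrt d$ for proposals that use one gradient. Once $k$ passes $\sqrt d$, both fall to a single step. The lower bounds hold for every architecture and every training procedure.
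\end{abstract}

\maketitle

\section{Introduction}

Every smooth positive density is the image of a simple one under a diffeomorphism. Transport-based samplers~\cite{MM12,PM18,NeuTra} look for an approximation of this diffeomorphism in a parametric family and use a Markov chain to correct the remaining error. The Diffeomorphic Contraction Sampler (DCS) of Bre\v{s}ar and Mijatovi\'c~\cite{BM26} separates the task into two parts. A fixed radial contraction onto a ball deals with the heavy tails. An automorphism of the ball, tuned by Variational Inference (VI), is then meant to make the pulled-back density nearly constant.

The second part is left open in~\cite[Section~5, Problem~(II)]{BM26}, which asks three questions. How much does a good automorphism gain? Is there a tractable class of automorphisms, perhaps given by neural networks, that approximates the optimal one? Can its tuning be guaranteed? We answer these questions in the worst case over two standard classes of targets. The answers depend on one number, the logarithm $k$ of the number of bits that specify a member of the family. Our contributions are \textbf{(I)--(III)} below. Throughout the introduction we suppress powers of $\log d$.

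\smallskip
\noindent\textbf{(I) An optimal and tunable class for log-concave targets.} Triangular polynomial maps of degree $k$ bring the VI objective below $d/k$. Neither smoothness, strong convexity nor isotropy is needed, and the Lipschitz constant and scale of the target affect the degree only through a logarithm. Such a map is found by stochastic gradient descent on a convex function (Theorem~\ref{thm:poly}). No family described by $e^k$ bits has a worst-case error smaller than $d/k$ (Theorem~\ref{thm:lawL}).

\smallskip
\noindent\textbf{(II) Well-conditioned targets can be flattened at subexponential size.} For these targets the optimal error is $d/k^2$ (Theorem~\ref{thm:lawW}). Thus one family, indexed by $\exp(d^{1/2+o(1)})$ bits, contains a nearly exact transport map for every well-conditioned target. The exponent $1/2$ cannot be lowered.

\smallskip
\noindent\textbf{(III) A phase transition for the mixing time.} Below $k=\sqrt d$, a tuned diffeomorphism accelerates gradient-free sampling of every well-conditioned target by a factor $k$. In the worst case no learned Metropolis--Hastings proposal does better, and proposals that use one gradient gain nothing from learning. At $k=\sqrt d$ the optimal mixing time jumps from $\sqrt d$ to $1$ (Theorem~\ref{thm:lawT}).

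\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Targets and size & VI objective & Mixing, no gradient & Mixing, one gradient\\
\midrule
log-concave, $k\ll d$ & $d/k$ & not treated & not treated\\
well-conditioned, $k\ll\sqrt d$ & $d/k^2$ & $d/k$ & $\sqrt d$\\
well-conditioned, $k\gg\sqrt d$ & $o(1)$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\smallskip
\caption{Optimal worst-case performance of families described by $e^k$ bits.}
\end{table}

Section~\ref{sec:framework} sets up the problem and the algorithms. Section~\ref{sec:theory} states the results and relates them to earlier work, and Section~\ref{sec:conclusions} lists what remains open. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Diffeomorphic samplers of a given size}
\label{sec:framework}

Throughout, $d\ge2$, $\gamma$ is the standard Gaussian law on $\R^d$, $Z\sim\gamma$, and $B(r)$ is the open centred ball of radius $r$. A measure and its density share a symbol, and $F_*\mu$ is the push-forward of $\mu$ by $F$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

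\subsection{From the ball to Gaussian coordinates}

Let $\nu$ be a target on $\R^d$, possibly heavy-tailed. Let $\nu_B$ be its pull-back to $B(1)$ under the map $\RC_\beta(y)=y(1-|y|^\beta)^{-1/\beta}$ of~\cite{BM26}, composed with a fixed shift and dilation. The DCS selects an automorphism $\mathcal T$ of $B(1)$ by minimising $\KL(\mathcal T_*u\|\nu_B)$, where $u$ is the uniform law on $B(1)$.

Let $\Gamma:\R^d\to B(1)$ be the radial diffeomorphism with $\Gamma_*\gamma=u$. Fix any diffeomorphism $\Xi:\R^d\to B(1)$ and define $\pi$ by $\Xi_*\pi=\nu_B$. Automorphisms of the open ball correspond to diffeomorphisms $F$ of $\R^d$ through $\mathcal T=\Xi\circ F\circ\Gamma^{-1}$, and
\[
\KL(\mathcal T_*u\|\nu_B)=\KL(F_*\gamma\|\pi).
\]
Total-variation mixing times are also unchanged by a fixed change of variables. We therefore work with $\pi$ and $F$. Each result transfers to the heavy-tailed images of the targets considered.

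\subsection{Classes of targets}

Write a probability density on $\R^d$ as $\pi=e^{-U}$. We study two classes.
\begin{description}
\item[$\cL(L)$, log-concave targets] $U$ is convex and $L$-Lipschitz, and $\int|x|^2\ud\pi\le L^2$.
\item[$\cW(\kappa)$, well-conditioned targets] $U\in C^2$, $I_d\preceq\nabla^2U\preceq\kappa I_d$, and $\int|x|^2\ud\pi\le d^2$.
\end{description}
For $\pi\in\cL(L)$, integration by parts gives $d=\int\langle x,\nabla U\rangle\ud\pi\le L^2$.

\subsection{Size, accuracy and speed}

We say that a family has \emph{size exponent $k$} if it has at most $2^{e^k}$ members. An architecture with $P$ parameters of $b$ bits each has size exponent $\log(Pb)$. The family is fixed in advance, but its member may be chosen with complete knowledge of the target. For a class $\mathcal C$ of targets, the optimal VI error is
\[
\mathsf E_{\mathcal C}(k):=\inf_{\mathfrak F}\ \sup_{\pi\in\mathcal C}\ \min_{F\in\mathfrak F}\ \KL(F_*\gamma\|\pi),
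\]
where $\mathfrak F$ ranges over families of $C^1$-diffeomorphisms of $\R^d$ with size exponent $k$.

For a $\pi$-invariant kernel $P$, let $\tau_P(H,\eps)$ be the least $j$ such that $\|\varsigma P^j-\pi\|_{\TV}\le\eps$ for every initial law $\varsigma\le H\pi$. A \emph{proposal of order $0$} is a Markov kernel $Q(x,\ud y)$ on $\R^d$. A \emph{proposal of order $1$} is a kernel $Q(x,v,\ud y)$, which is run with $v=\nabla U(x)$. Let $P_{Q,\pi}$ be the Metropolis--Hastings kernel with proposal $Q$ and target $\pi$, in the general sense of~\cite{Tierney}. For $i\in\{0,1\}$ and fixed $\kappa$, the optimal mixing time is
\[
\mathsf T_i(k):=\inf_{\mathfrak Q}\ \sup_{\pi\in\cW(\kappa)}\ \min_{Q\in\mathfrak Q}\ \tau_{P_{Q,\pi}}(2,1/4),
\]
where $\mathfrak Q$ ranges over families of proposals of order $i$ with size exponent $k$. Order $0$ covers the DCS with any automorphism and the Ball Walk, Random Walk Metropolis or Dikin kernel, as well as flow-based independence samplers. Order $1$ also covers the Metropolis-adjusted Langevin algorithm (MALA) in learned coordinates.

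\subsection{Polynomial maps and their tuning}

Let $\mathcal P_n$ be the space of maps $p=(p_1,\dots,p_d)$ in which $p_i$ is a polynomial of degree at most $n$ in $z_1,\dots,z_i$. Equip it with the norm $\|\cdot\|$ of $L^2(\gamma;\R^d)$. Its dimension satisfies $N\le d(d+1)^n$.

Fix $\eta>0$ and put $\varrho(t):=\eta+\eta\log(1+e^{(t-\eta)/\eta})$. As in~\cite{BMZ24}, we turn $p\in\mathcal P_n$ into a monotone map $F_p$ by setting
\[
(F_p)_i(z):=p_i(z_1,\dots,z_{i-1},0)+\int_0^{z_i}\varrho\bigl(\partial_ip_i(z_1,\dots,z_{i-1},t)\bigr)\ud t.
\]
The map $F_p$ is smooth and triangular, with diagonal derivatives at least $\eta$. It is therefore a diffeomorphism of $\R^d$.

Let $\ell(t):=-\log\max\{t,\eta\}+(\eta-t)_+/\eta$, a convex function with Lipschitz constant $1/\eta$. We tune $p$ by minimising the convex functional
\begin{equation}
\label{eq:surrogate}
\mathcal G(p):=\E\Bigl[U(p(Z))+\sum_{i=1}^d\ell(\partial_ip_i(Z))+\log\gamma(Z)\Bigr].
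\end{equation}

\medskip
\noindent\textbf{Algorithm (PVI): polynomial variational inference.}
\begin{enumerate}
\item Input $n,\eta,L$ and a number of steps $K_{\mathrm{VI}}$. Set $p^{(1)}=0$.
\item For $j=1,\dots,K_{\mathrm{VI}}$, draw $Z$ and compute a subgradient $g^{(j)}\in\mathcal P_n$, at $p^{(j)}$, of the integrand in~\eqref{eq:surrogate}. Let $p^{(j+1)}$ be the projection of $p^{(j)}-L\eta(NnK_{\mathrm{VI}})^{-1/2}g^{(j)}$ onto $\{\|p\|\le2L\}$.
\item Return the average $\bar p$ of $p^{(1)},\dots,p^{(K_{\mathrm{VI}})}$.
\end{enumerate}
Each step uses one subgradient of $U$, so $U$ is needed only up to an additive constant.

\subsection{The sampler}

Our upper bounds on mixing times combine a diffeomorphism with the preconditioned Crank--Nicolson (pCN) kernel~\cite{CRSW13}. After conjugation by $\Gamma$, this is an instance of the DCS.

\medskip
\noindent\textbf{Algorithm (DCS-pCN).} The input is a diffeomorphism $F$ and an angle $\theta\in(0,\pi/2]$. Define $V$ by $(F^{-1})_*\pi=e^{-V}\gamma$.
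\begin{enumerate}
\item From the state $x$, set $z=F^{-1}(x)$, draw $\xi\sim\gamma$ and put $z'=z\cos\theta+\xi\sin\theta$.
\item Move to $F(z')$ with probability $\min\{1,e^{V(z)-V(z')}\}$. Otherwise stay at $x$.
\end{enumerate}
The lazy version proposes $x$ itself with probability $1/2$. Both versions have proposals of order $0$.

\section{Size laws for diffeomorphic samplers}
\label{sec:theory}

\subsection{Accuracy for log-concave targets}

\begin{thm}[Approximation and tuning]
\label{thm:poly}
Let $\pi\in\cL(L)$, $m\ge1$ and $\delta\in(0,1]$. Run Algorithm~\textup{(PVI)} with
\[
n=\lceil14m\log(2Lm/\delta)\rceil,\qquad\eta=\frac{\delta}{8Ld},\qquad K_{\mathrm{VI}}=\lceil2^{12}NnL^4d^2\delta^{-4}\rceil.
\]
Then
\[
\E\KL\bigl((F_{\bar p})_*\gamma\,\|\,\pi\bigr)\le\frac dm+\delta.
\]
\end{thm}

The proof needs no quantitative regularity of the exact transport map. We run the Ornstein--Uhlenbeck semigroup on that map for time $1/m$. By Jensen's inequality this raises the objective by at most $d/m$, and it damps Hermite coefficients of degree $j$ by $e^{-j/m}$. In particular, any fixed error per coordinate is reached with quasi-polynomially many parameters when $L$ is polynomial in $d$.

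The theorem applies on the ball under Assumptions~(Conv) and~(Lip) of~\cite{BM26}.

\begin{cor}[Automorphisms of the ball]
\label{cor:ball}
Let $\nu_B\propto e^{-U_B}$ on $B(1)$, with $U_B$ convex and $L$-Lipschitz, and let $m\ge1$ and $\delta\in(0,1]$. There are a radial $C^1$-diffeomorphism $\Xi:\R^d\to B(1)$, depending only on $d,L,\delta$, and an explicit $\pi\in\cL(12(L+d)/\delta)$ with the following property. If $\bar p$ is obtained for $\pi$ as in Theorem~\ref{thm:poly}, then the automorphism $\mathcal T=\Xi\circ F_{\bar p}\circ\Gamma^{-1}$ satisfies $\E\KL(\mathcal T_*u\|\nu_B)\le d/m+2\delta$.
\end{cor}

\begin{rem}
These automorphisms need not extend to the closed ball, which the uniform ergodicity theorem of~\cite{BM26} requires. Where that theorem applies, uniform ergodicity is recovered by using the untuned DCS kernel with a fixed positive probability at each step, since its minorisation passes to the mixture.
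\end{rem}

Up to logarithmic factors, no other architecture improves on polynomials.

\begin{thm}[Size law for log-concave targets]
\label{thm:lawL}
For $C\log^2d\le k\le cd$,
\[
c\,\frac dk\le\mathsf E_{\cL(d^2)}(k)\le C\,\frac{d\log^2d}{k}.
\]
\end{thm}

The proof of the lower bound also applies to the targets of Corollary~\ref{cor:ball} with $L=d^2$. Thus a family that makes the VI objective bounded on all of them needs exponentially many bits.

\subsection{Accuracy for well-conditioned targets}

Write $\mathrm J(\pi,\pi'):=\KL(\pi\|\pi')+\KL(\pi'\|\pi)$.

\begin{thm}[Size law for well-conditioned targets]
\label{thm:lawW}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\kappa\ge1$ and integer $n\ge1$ there is a set $\mathcal N_n\subset\cW(\kappa)$ with $\log_2|\mathcal N_n|\le d^{Cn}$ such that each $\pi=e^{-U}\in\cW(\kappa)$ admits $\hat\pi=e^{-\hat U}\in\mathcal N_n$ with
\begin{equation}
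\label{eq:net}
\int|\nabla U-\nabla\hat U|^2\ud\pi\le36\kappa^2\,\frac dn\qquad\text{and}\qquad\mathrm J(\pi,\hat\pi)\le72^2\kappa^{5/2}\,\frac d{n^2}.
\end{equation}
\item[(b)] Fix $\kappa>1$ and let $c,C$ depend on $\kappa$. For $C\log d\le k\le c\sqrt d/\log d$,
\[
c\,\frac{d}{k^2\log d}\le\mathsf E_{\cW(\kappa)}(k)\le C\,\frac{d\log^2d}{k^2}.
\]
The upper bound holds for every $k\ge C\log d$.
\end{enumerate}
\end{thm}

One round of Hermite approximation gives only $\mathrm J\lesssim d/n$. To gain the second factor of $n$, we use that the transport map between two nearby targets has small Dirichlet energy relative to the identity. It can therefore be described more accurately with the same number of bits, and this step can be repeated.

\subsection{Non-asymptotic mixing bounds and the phase transition}

\begin{thm}[Bounds for (DCS-pCN)]
\label{thm:pcn}
Let $\pi$ and $\hat\pi$ be as in Theorem~\ref{thm:lawW}(a), and let $F$ be the Brenier map from $\gamma$ to $\hat\pi$. Let $H\ge1$ and $\eps\in(0,1)$.
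\begin{enumerate}
\item[(a)] Put $p=C\log(2\kappa dH/\eps)$ and $\theta=c\kappa^{-1}(p(d/n+p))^{-1/2}$. The lazy kernel $P$ of Algorithm~\textup{(DCS-pCN)} satisfies
\[
\tau_P(H,\eps)\le C\kappa^3\Bigl(\frac dn+p\Bigr)p\log\frac{2H}\eps.
\]
\item[(b)] If $n\ge108\kappa^{5/4}H\sqrt d/\eps$, the non-lazy kernel $P$ with $\cos\theta=0$ satisfies $\tau_P(H,\eps)\le1$.
\end{enumerate}
\end{thm}

\begin{thm}[Size law for the mixing time]
\label{thm:lawT}
Fix $\kappa>1$, let $c,C$ depend on $\kappa$, and let $d\ge C$.
\begin{enumerate}
\item[(a)] If $C\log d\le k\le c\sqrt d/\log d$, then
$\displaystyle c\,\frac{d}{k\log^2d}\le\mathsf T_0(k)\le C\,\frac{d\log^2d}{k}$.
\item[(b)] If $0\le k\le c\sqrt d/\log d$, then
$\displaystyle c\,\frac{\sqrt d}{\log^2d}\le\mathsf T_1(k)\le\sqrt d\,(\log d)^C$.
\item[(c)] If $k\ge C\sqrt d\log d$, then $\mathsf T_0(k)=\mathsf T_1(k)=1$.
\end{enumerate}
\end{thm}

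The upper bound in (b) is due to Wu, Schmidler and Chen~\cite{WSC22}. They show that lazy MALA, with a step size depending only on $\kappa,d,H,\eps$, mixes from an $H$-warm start in $\kappa\sqrt d$ steps, up to a power of $\log(\kappa dH/\eps)$. All other bounds are proved below.

\begin{rem}
Random Walk Metropolis without any change of variables mixes on $\cW(\kappa)$ in $O(\kappa d)$ steps from a warm start~\cite{ALPW24}. A network of polynomial size has $k=O(\log d)$, so its worst-case gain over this baseline, or over MALA, is polylogarithmic. This holds however close the fixed $\kappa$ is to $1$. For $0<\alpha<1/2$, a gradient-free gain of $d^\alpha$ is possible and costs $\exp(d^{\alpha+o(1)})$ bits. Targets with further structure may of course admit much smaller maps.
\end{rem}

\subsection{Earlier work and the origin of the ideas}

Polynomial transport maps for Bayesian computation go back to El Moselhy and Marzouk~\cite{MM12}, and their use inside MCMC to Parno and Marzouk~\cite{PM18}. The convexity of the VI objective for log-concave targets, a relative of McCann's displacement convexity~\cite{McCann}, was used in~\cite{KMMC13}. The closest approximation results are~\cite{ZM22,BHKMS25}. They give rates in the number of parameters under analyticity or Sobolev regularity of the densities or of the exact map. Universal approximation of log-concave laws by well-conditioned flows is proved in~\cite{LPSR21}, and entropy bounds for log-concave densities in fixed low dimension in~\cite{KS16}. These works do not determine the dependence on the dimension, which is our subject.

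Recent guarantees concern specific families: linear preconditioners~\cite{HMN26}, radial maps~\cite{GCFP26}, and flows whose log-density error has controlled oscillation~\cite{Hu26}. The oracle lower bounds of~\cite{Vempala26,LPST26} count the queries needed to sample or round an unknown convex body. In our setting training is free, and only its outcome is limited in size. We are not aware of earlier matching bounds for $\mathsf E_{\mathcal C}(k)$ or $\mathsf T_i(k)$.

Hermite truncation is a standard tool of learning theory. Klivans, O'Donnell and Servedio~\cite{KOS08} found an $\exp(d^{1/2+o(1)})$ threshold for learning convex \emph{sets} under a known Gaussian measure, and Bizeul and Klartag~\cite{BK25} bounded the entropy of Lipschitz functions under a fixed log-concave measure. In Theorem~\ref{thm:lawW} the measure itself varies, and two members of $\cW(\kappa)$ can be nearly singular. Our iteration combines Caffarelli's contraction theorem~\cite{Caffarelli}, a transport inequality of Cordero-Erausquin~\cite{CE02} and an interpolation in the spirit of the HWI inequality~\cite{OV00}. The acceptance estimate for pCN adapts the Maurey--Pisier rotation argument~\cite{Pisier}.

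The hard targets for Theorem~\ref{thm:lawL} are based on Nazarov's random polytope~\cite{Nazarov}. Those for Theorem~\ref{thm:lawT} are oscillating perturbations of a Gaussian, as in the MALA lower bound of~\cite{CLACLR21}. That example is a product measure, which a small diffeomorphism flattens. We use a random field instead, and analyse it by the second-moment and planting methods familiar from spin glasses.

\section{Conclusions and open problems}
\label{sec:conclusions}

For the classes studied here, the questions in~\cite[Problem~(II)]{BM26} have the following answers. Polynomial maps form a class that can be tuned with guarantees and is optimal for log-concave targets. No class of polynomial size approximates the optimal automorphism, even for targets close to a Gaussian in condition number. On well-conditioned targets the gain in gradient-free mixing time is the logarithm of the size of the class, until the size reaches $\exp(d^{1/2+o(1)})$.

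\smallskip
\noindent\underline{Open problems}.
\textbf{(I) Explicit families.} The sets $\mathcal N_n$ come from a covering argument, which gives no efficient way to evaluate their members. Do polynomial maps also attain the rate $d/k^2$?

\noindent\textbf{(II) Speed without smoothness.} For $\cL(L)$ we have determined the optimal VI error, but not the optimal mixing time.

\noindent\textbf{(III) Richer kernels.} Theorem~\ref{thm:lawT} does not cover proposals that query the target many times, such as Hamiltonian trajectories or Hit-and-Run, or non-reversible chains.

\appendix

\section{Proofs: upper bounds}
\label{app:upper}

We write $f=\sum_{j\ge0}f^{[j]}$ for the decomposition of a vector-valued $f\in L^2(\gamma)$ by Hermite degree. Recall that
\begin{equation}
\label{eq:hermite}
\int\|\nabla f\|_{\HS}^2\ud\gamma=\sum_jj\|f^{[j]}\|^2.
\end{equation}
For $\rho\in(0,1)$, the Mehler operator $M_\rho f(z):=\E f(\rho z+\sqrt{1-\rho^2}Z)$ preserves $\gamma$-integrals and multiplies $f^{[j]}$ by $\rho^j$.

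\subsection{Polynomial maps}

For a triangular map $S$ with positive diagonal derivatives, put
\[
\mathcal F(S):=\E\Bigl[U(S(Z))-\sum_i\log\partial_iS_i(Z)+\log\gamma(Z)\Bigr].
\]
If $S$ is a diffeomorphism, then $\mathcal F(S)=\KL(S_*\gamma\|\pi)$ by a change of variables.

\begin{lem}[Smoothing the exact map]
\label{lem:smoothing}
Let $\pi\in\cL(L)$ and let $T$ be the Knothe--Rosenblatt map from $\gamma$ to $\pi$. Then $M_\rho T$ is triangular with positive diagonal derivatives, and $\mathcal F(M_\rho T)\le d\log(1/\rho)$.
\end{lem}

\begin{proof}
The conditional densities $\pi_i(x_i\mid x_1,\dots,x_{i-1})$ of $\pi$ are positive and continuous. Hence $T_i$ is $C^1$ in $z_i$, and $\partial_iT_i$ is the standard normal density at $z_i$ divided by $\pi_i(T_i\mid T_1,\dots,T_{i-1})$. Taking the product over $i$ gives
\begin{equation}
\label{eq:knothe}
\sum_i\log\partial_iT_i=\log\gamma+U\circ T.
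\end{equation}
For an increasing $C^1$ function $f$ and a standard normal $\zeta$ with $\E|\zeta f(\zeta)|<\infty$, Tonelli's theorem gives $\E f'(\zeta)=\E\zeta f(\zeta)$. Since $\|T\|\le L$, it follows that $\partial_iT_i\in L^1(\gamma)$. So each $\log\partial_iT_i$ has an integrable positive part. Their sum is integrable by~\eqref{eq:knothe}, so each is integrable, and $\mathcal F(T)=0$.

The map $M_\rho T$ is smooth and triangular. Differentiating the Mehler kernel and using the same integration by parts gives $\partial_i(M_\rho T_i)=\rho M_\rho(\partial_iT_i)>0$. By Jensen's inequality,
\[
U(M_\rho T)\le M_\rho(U\circ T),\qquad-\log\partial_i(M_\rho T_i)\le\log(1/\rho)-M_\rho(\log\partial_iT_i).
\]
Integration against $\gamma$ yields $\mathcal F(M_\rho T)\le\mathcal F(T)+d\log(1/\rho)$.
\end{proof}

\begin{lem}[Cost of making a polynomial monotone]
\label{lem:rectify}
If $\eta\le1/(2L)$, then $\mathcal F(F_p)\le\mathcal G(p)+2Ld\eta$ for all $p\in\mathcal P_n$.
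\end{lem}

\begin{proof}
We have $\max\{t,\eta\}\le\varrho(t)\le\max\{t,\eta\}+\eta$. With $w_i:=(\eta-\partial_ip_i)_+$, this gives
\[
0\le\varrho(\partial_ip_i)-\partial_ip_i\le w_i+\eta,\qquad-\log\varrho(\partial_ip_i)\le\ell(\partial_ip_i)-w_i/\eta.
\]
For a standard normal $\zeta$, the tail $\P(\zeta>|t|)$ is at most twice the density at $t$. Hence $\E|\int_0^\zeta f(t)\ud t|\le2\E f(\zeta)$ for $f\ge0$. Applying this in the variable $z_i$ gives $\E|(F_p)_i-p_i|\le2\E w_i+2\eta$. As $U$ is $L$-Lipschitz,
\[
\mathcal F(F_p)\le\mathcal G(p)+(2L-1/\eta)\sum_i\E w_i+2Ld\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Formula~\eqref{eq:surrogate} defines $\mathcal G$ on the Gaussian Sobolev space, where
\begin{equation}
\label{eq:GLip}
|\mathcal G(f)-\mathcal G(f')|\le L\|f-f'\|+\frac{\sqrt d}\eta\Bigl(\int\|\nabla(f-f')\|_{\HS}^2\ud\gamma\Bigr)^{1/2}.
\end{equation}
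Let $\rho=e^{-1/m}$ and $f=M_\rho T+\eta\,\id$. Since $\ell(t+\eta)\le-\log t$ for $t>0$, Lemma~\ref{lem:smoothing} gives
\[
\mathcal G(f)\le d/m+L\eta\sqrt d\le d/m+\delta/8.
\]
Let $p^\star=\sum_{j\le n}f^{[j]}$. Then $p^\star\in\mathcal P_n$ and $\|p^\star\|\le2L$. For $j>n$ we have $j\rho^{2j}\le me^{-n/m}$. By~\eqref{eq:hermite}, both norms of $f-p^\star$ in~\eqref{eq:GLip} are at most $L\sqrt m\,e^{-n/(2m)}$. Using $d\le L^2$ and $e^{n/(2m)}\ge(2Lm/\delta)^7$, we obtain
\[
|\mathcal G(f)-\mathcal G(p^\star)|\le16L^2d^{3/2}\delta^{-1}\sqrt m\,e^{-n/(2m)}\le\delta/8.
\]
Therefore
\begin{equation}
\label{eq:pstar}
\mathcal G(p^\star)\le d/m+\delta/4.
\end{equation}

Use the orthonormal basis $h_\alpha e_i$ of $\mathcal P_n$, where $h_\alpha$ are Hermite polynomials. The coordinate of a stochastic subgradient along $h_\alpha e_i$ is at most $L|h_\alpha(Z)|+|\partial_ih_\alpha(Z)|/\eta$ in absolute value. The subgradient thus has second moment at most $A^2:=4Nn/\eta^2$.

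We apply the standard bound for averaged projected stochastic subgradient descent~\cite{NJLS09}: with step size $D/(A\sqrt{K_{\mathrm{VI}}})$, the expected excess over any feasible point within distance $D$ of the start is at most $DA/\sqrt{K_{\mathrm{VI}}}$. With $D=2L$ this gives $\E\mathcal G(\bar p)\le\mathcal G(p^\star)+\delta/2$. Lemma~\ref{lem:rectify} adds $2Ld\eta=\delta/4$, and the theorem follows from~\eqref{eq:pstar}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lawL}]
Take $L=d^2$, $\delta=1$ and $m=k/(C\log^2d)\in[1,d]$, with $n$ and $\eta$ as in Theorem~\ref{thm:poly}. By~\eqref{eq:hermite} and~\eqref{eq:GLip}, $\mathcal G$ is $(2\sqrt{dn}/\eta)$-Lipschitz on $\mathcal P_n$. Choose a net of $\{\|p\|\le2L\}$ with mesh $\eta/(4\sqrt{dn})$ and with $O(N\log d)$ bits. Since $n=O(m\log d)$ and $N\le d(d+1)^n$, this is at most $e^k$ bits if $C$ is large. The net does not depend on $\pi$. By~\eqref{eq:pstar} and Lemma~\ref{lem:rectify}, it contains $p$ with $\mathcal F(F_p)\le d/m+1\le2d/m$.
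\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ball}]
Normalise $U_B(0)=0$. Put $b=\delta/(L+2d)$, $r=1-b\ge1/2$ and $\Lambda=2L+2d+1/b$. For $x\in\R^d$ let $w=(|x|-r)_+$ and $\lambda=1+w/r$. Let $\Xi$ be the radial map that is the identity on $B(r)$ and has $|\Xi(x)|=1-be^{-w/b}$ elsewhere. Define $\pi\propto e^{-W}$ by
\[
W(x):=\lambda U_B(x/\lambda)+\Lambda w.
\]
The function $(x,s)\mapsto sU_B(x/s)+\Lambda r(s-1)$ is jointly convex on $\{s\ge\max(1,|x|/r)\}$. It is non-decreasing in $s$ because $\Lambda\ge2L$. Its minimum over $s$ is $W$, so $W$ is convex. Moreover $W$ is $3\Lambda$-Lipschitz. Along every ray, the radial density of $\pi$ has logarithmic derivative at most $2d+L-\Lambda\le-1/b$ beyond $r$, so $\int|x|^2\ud\pi\le2$. Hence $\pi\in\cL(12(L+d)/\delta)$.

We have $\det\nabla\Xi(x)\ge e^{-w/b-2dw}$ and $U_B(\Xi(x))\le\lambda U_B(x/\lambda)+2Lw$. Thus $e^{-W}\le e^{-U_B\circ\Xi}\det\nabla\Xi$. Also
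\[
\int e^{-W}\ge\int_{B(r)}e^{-U_B}\ge r^de^{-Lb}\int_{B(1)}e^{-U_B}\ge e^{-\delta}\int_{B(1)}e^{-U_B}.
\]
It follows that $\Xi_*\pi\le e^\delta\nu_B$, and so $\KL(\mathcal T_*u\|\nu_B)\le\KL((F_{\bar p})_*\gamma\|\pi)+\delta$.
\end{proof}

\subsection{Covering the well-conditioned targets}

We use Caffarelli's theorem in the following form~\cite{Caffarelli,CEF19}. Let $e^{-U_1},e^{-U_2}\in\cW(\kappa)$, with $\nabla^2U_1\preceq aI_d$. Then the Brenier map from $e^{-U_1}$ to $e^{-U_2}$ is a $C^1$-diffeomorphism whose Jacobian matrix is symmetric, with eigenvalues in $(0,\sqrt a]$. In particular, the Brenier map $T_\pi$ from $\gamma$ to $\pi\in\cW(\kappa)$ is $1$-Lipschitz, and its inverse is $\sqrt\kappa$-Lipschitz. We write $\mathrm W_2$ for the quadratic Wasserstein distance and put $N_0=\binom{d+n}n\le(d+1)^n$.

\begin{lem}
\label{lem:entropy}
Let $\mu\in\cW(\kappa)$ and $A,B>0$. The set of Lipschitz maps $f:\R^d\to\R^D$ with $\int\|\nabla f\|_{\HS}^2\ud\mu\le A^2$ and $\int|f|^2\ud\mu\le B^2$ can be split into at most $(1+4B\sqrt n/A)^{DN_0}$ cells of diameter at most $3A/\sqrt n$ in $L^2(\mu)$.
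\end{lem}

\begin{proof}
The map $f\mapsto f\circ T_\mu$ is an isometry into $L^2(\gamma)$ and does not increase the Dirichlet energy. By~\eqref{eq:hermite}, the part of $f\circ T_\mu$ of degree above $n$ has norm at most $A/\sqrt n$. The rest lies in a ball of radius $B$ in dimension $DN_0$. The volume bound covers that ball by the stated number of balls of radius $A/(2\sqrt n)$.
\end{proof}

\begin{lem}
\label{lem:energy}
Let $\mu,\pi\in\cW(\kappa)$, let $S$ be the Brenier map from $\mu$ to $\pi$, and put $f=S-\id$. Then
\[
\frac12\int|f|^2\ud\mu+\frac1{2\sqrt\kappa}\int\|\nabla f\|_{\HS}^2\ud\mu\le\KL(\pi\|\mu).
\]
\end{lem}

\begin{proof}
We follow~\cite{CE02}. Write $\mu=e^{-U_\mu}$. A change of variables, strong convexity and integration by parts give
\begin{align*}
\KL(\pi\|\mu)&=\int\bigl(U_\mu\circ S-U_\mu-\log\det\nabla S\bigr)\ud\mu\\
&\ge\int\Bigl(\frac12|f|^2+\tr(\nabla S-I_d)-\log\det\nabla S\Bigr)\ud\mu.
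\end{align*}
Each eigenvalue $\lambda\in(0,\sqrt\kappa]$ of $\nabla S$ satisfies $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2\sqrt\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lawW}(a)]
Put $r=6\kappa\sqrt{d/n}$.

\noindent\underline{Step 1: matching gradients.} Associate with $\pi=e^{-U}$ the map $f_\pi=(T_\pi,\kappa^{-1}\nabla U\circ T_\pi)$ into $\R^{2d}$. Both components are $1$-Lipschitz, and $\int|\nabla U|^2\ud\pi=\int\Delta U\ud\pi\le\kappa d$. So Lemma~\ref{lem:entropy} applies with $\mu=\gamma$, $A^2=2d$ and $B^2=2d^2$. It splits $\cW(\kappa)$ into at most $(1+4\sqrt{dn})^{2dN_0}$ cells, in each of which $\|f_\pi-f_{\pi'}\|\le3\sqrt{2d/n}$. For $\pi=e^{-U}$ and $\pi'=e^{-U'}$ in one cell, this implies $\mathrm W_2(\pi,\pi')\le r/\kappa$ and
\begin{equation}
\label{eq:fisher}
\|\nabla U-\nabla U'\|_{L^2(\pi)}\le\|\nabla U\circ T_\pi-\nabla U'\circ T_{\pi'}\|+\kappa\|T_\pi-T_{\pi'}\|\le r.
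\end{equation}

\noindent\underline{Step 2: interpolation.} For such a pair let $g=U'-U$, so that $\|\nabla^2g\|_{\mathrm{op}}\le\kappa$. Let $(X,X')$ be an optimal coupling of $\pi$ and $\pi'$. Taylor expansion at $X$ and~\eqref{eq:fisher} give
\begin{equation}
\label{eq:interp}
\mathrm J(\pi,\pi')=\E[g(X)-g(X')]\le r\mathrm W_2(\pi,\pi')+\frac\kappa2\mathrm W_2(\pi,\pi')^2\le2r\mathrm W_2(\pi,\pi').
\end{equation}
Set $\Delta_\star=72\sqrt\kappa\,r^2/n$. Then $\mathrm J\le2r^2/\kappa\le n\Delta_\star$ within each cell.

\noindent\underline{Step 3: refinement.} Let $\mathcal C$ be a non-empty subset of a cell from Step~1, on which $\mathrm J\le\Delta$. Fix $\mu\in\mathcal C$, and let $S_\pi$ be the Brenier map from $\mu$ to $\pi\in\mathcal C$. By Lemma~\ref{lem:energy}, we may apply Lemma~\ref{lem:entropy} to the maps $S_\pi-\id$ with $A^2=B^2=2\sqrt\kappa\,\Delta$. This splits $\mathcal C$ into at most $(1+4\sqrt n)^{dN_0}$ parts, in each of which
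\[
\mathrm W_2(\pi,\pi')\le\|S_\pi-S_{\pi'}\|_{L^2(\mu)}\le3\bigl(2\sqrt\kappa\,\Delta/n\bigr)^{1/2}.
\]
By~\eqref{eq:interp}, $\mathrm J\le\sqrt{\Delta_\star\Delta}$ on each part.

Apply Step~3 a total of $n$ times, starting from $\Delta=n\Delta_\star$. On every resulting part,
\[
\mathrm J\le n^{2^{-n}}\Delta_\star\le2\Delta_\star=72^2\kappa^{5/2}d/n^2,
\]
and~\eqref{eq:fisher} still holds. Let $\mathcal N_n$ consist of one element from each non-empty part. Then
\[
\log_2|\mathcal N_n|\le(n+2)dN_0\log_2(1+4\sqrt{dn})\le d^{Cn}.\qedhere
\]
\end{proof}

For $n=\lfloor k/(C\log d)\rfloor\ge1$, the family $\{T_{\hat\pi}:\hat\pi\in\mathcal N_n\}$ has size exponent $k$. This proves the upper bound in Theorem~\ref{thm:lawW}(b). With the same $n$, Theorem~\ref{thm:pcn} gives the upper bound in Theorem~\ref{thm:lawT}(a) and the bound $\mathsf T_1\le\mathsf T_0\le1$ in~(c). At least one step is needed, because a $2$-warm start can be at distance $1/2$ from $\pi$.

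\subsection{Proof of the mixing bounds}

\begin{proof}[Proof of Theorem~\ref{thm:pcn}]
\noindent\underline{(b) Independent proposals.} The proposal law is $\hat\pi$. The stationary rejection probability is $\|\pi\otimes\hat\pi-\hat\pi\otimes\pi\|_{\TV}\le2\|\pi-\hat\pi\|_{\TV}$. For $\varsigma\le H\pi$, Pinsker's inequality and~\eqref{eq:net} give
\[
\|\varsigma P-\pi\|_{\TV}\le(2H+1)\|\pi-\hat\pi\|_{\TV}\le3H\sqrt{\mathrm J(\pi,\hat\pi)/4}\le108H\kappa^{5/4}\sqrt d/n\le\eps.
\]

\noindent\underline{(a) Acceptance probability.} We work in the variable $z$, with target $\tilde\pi=e^{-V}\gamma$ and $V=(U-\hat U)\circ F$. The function $\phi=|\nabla U-\nabla\hat U|$ is $\kappa$-Lipschitz, and $|\nabla V|\le\phi\circ F$. Gaussian concentration for $\phi\circ T_\pi$ and~\eqref{eq:net} give
\[
\|\nabla V\|_{L^p(\tilde\pi)}\le\|\phi\|_{L^p(\pi)}\le C\kappa\sqrt{d/n+p}.
\]
The rotation $(z_t,\xi_t)=(z\cos t+\xi\sin t,\,\xi\cos t-z\sin t)$ preserves $\gamma\otimes\gamma$. Let $t_0$ be the first time at which $|V(z_t)-V(z)|=1/10$. By H\"older's inequality,
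\[
\mathbf 1\{t_0\le\theta\}\le10^p\theta^{p-1}\int_0^\theta\mathbf 1\{t\le t_0\}\,|\langle\nabla V(z_t),\xi_t\rangle|^p\ud t.
\]
For $t\le t_0$ we have $e^{-V(z)}\le2e^{-V(z_t)}$. Integrating against $\tilde\pi\otimes\gamma$ and changing variables by the rotation, we obtain
\[
(\tilde\pi\otimes\gamma)(t_0\le\theta)\le2\bigl(10\theta\sqrt p\,\|\nabla V\|_{L^p(\tilde\pi)}\bigr)^p\le2e^{-p},
\]
if the constant in $\theta$ is small. Let $\Omega$ be the set of $z$ for which $\gamma\{\xi:t_0\le\theta\}\le1/10$. Then $\tilde\pi(\Omega^c)\le20e^{-p}$, and the non-lazy kernel $P_0$ rejects with probability at most $1/5$ on $\Omega$.

The proposal laws at $z$ and $z'$ are within total variation $|z-z'|/(2\theta)$. Hence
\[
\|P_0(z,\cdot)-P_0(z',\cdot)\|_{\TV}\le1/2\qquad\text{for $z,z'\in\Omega$ with $|z-z'|\le\theta/5$.}
\]

\noindent\underline{Conductance.} Let $s=\eps/(2H)$ and $s<\tilde\pi(A)\le1/2$. Define
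\[
A_1=\{z\in A\cap\Omega:P_0(z,A^c)<1/4\},\qquad A_2=\{z\in A^c\cap\Omega:P_0(z,A)<1/4\},
\]
and $A_3=(A_1\cup A_2)^c$. The sets $A_1$ and $A_2$ are at distance at least $\theta/5$. The law $\tilde\pi$ is the image of $\gamma$ under the $\sqrt\kappa$-Lipschitz map $F^{-1}\circ T_\pi$, and the Cheeger constant of $\gamma$ exceeds $1/2$. Therefore
\[
\tilde\pi(A_3)\ge\frac\theta{10\sqrt\kappa}\min\{\tilde\pi(A_1),\tilde\pi(A_2)\}.
\]
If the minimum is below $\tilde\pi(A)/2$, then $\tilde\pi(A_3)\ge\tilde\pi(A)/2$. In both cases $\tilde\pi(A_3)\ge\theta\tilde\pi(A)/(20\sqrt\kappa)$. Choose the constant in $p$ so large that $20e^{-p}\le\theta s/(40\sqrt\kappa)$. By reversibility,
\[
\int_AP_0(z,A^c)\,\tilde\pi(\ud z)\ge\frac18\bigl(\tilde\pi(A_3)-\tilde\pi(\Omega^c)\bigr)\ge\frac{\theta\,\tilde\pi(A)}{320\sqrt\kappa}.
\]
So the $s$-conductance of the lazy kernel satisfies $\Phi_s\ge\theta/(640\sqrt\kappa)$. The theorem of Lov\'asz and Simonovits~\cite{LS93} bounds the distance after $j$ steps from an $H$-warm start by $Hs+H(1-\Phi_s^2/2)^j$. This is at most $\eps$ for $j\ge C\kappa\theta^{-2}\log(2H/\eps)$.
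\end{proof}

\section{Proofs: lower bounds}
\label{app:lower}

In each proof we draw a random target and show that a fixed member of the family performs well on it with probability much smaller than $2^{-e^k}$. We may assume that $d$ is large. We use the following consequence of the data-processing inequality:
\begin{equation}
\label{eq:entropy_ineq}
q(A)\le\frac{\KL(q\|\mu)+\log2}{\log(1/\mu(A))}.
\end{equation}
The bounds on $\mathsf E_{\mathcal C}$ are proved for arbitrary families of probability laws $q$.

\subsection{Random polytopes}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lawL}]
Let $\log d\le k\le cd$. Put $t=\sqrt{12k}$ and $t'=t+3/t$. Let $\Psi$ be the standard normal tail function, $p=\Psi(t')$ and $M=\lceil16/p\rceil$. Take independent $a_1,\dots,a_M\sim\gamma$ and define
\[
\pi_0\propto e^{-2d(|x|-1)_+},\qquad W(x)=2d\Bigl(\max_i\langle a_i,x\rangle-t\Bigr)_+,\qquad\pi=\mathcal Z^{-1}e^{-W}\pi_0,
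\]
where $\mathcal Z=\int e^{-W}\ud\pi_0\le1$.

\noindent\underline{The target is admissible.} We have $\pi_0(B(1))\ge1/2$ and $M\Psi(t)\le C$. Hence $\E\mathcal Z\ge(1-\Psi(t))^M/2\ge2c_2$ for an absolute $c_2>0$, and $\P(\mathcal Z\ge c_2)\ge c_2$. Also $\P(\max_i|a_i|>3\sqrt d)\le Me^{-2d}\le e^{-d}$. If $\mathcal Z\ge c_2$ and $\max_i|a_i|\le3\sqrt d$, then the potential of $\pi$ is $d^2$-Lipschitz and $\pi\le\pi_0/c_2$. In that case $\pi\in\cL(d^2)$, and every law $q$ satisfies
\begin{equation}
\label{eq:KLpoly}
\KL(q\|\pi)\ge\KL(q\|\pi_0)+\int W\ud q+\log c_2.
\end{equation}

\noindent\underline{A fixed law meets many constraints.} Fix $q$ with $\KL(q\|\pi_0)\le d/(8t^2)$. The set
\[
A=\{|x|<1-t^{-2}\}\cup\{\ud q/\ud\pi_0>e^{d/t^2}\}
\]
has $\pi_0(A)\le2e^{-d/t^2}$, so $q(A)\le1/4$ by~\eqref{eq:entropy_ineq}. Let $q'$ be the restriction of $q$ to $A^c$. Say that $a$ \emph{covers} $x$ if $\langle a,x\rangle>t'|x|$. If some $a_i$ covers $x\notin A$, then $W(x)\ge2d/t$.

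A Gaussian vector covers a given $x\ne0$ with probability $p$. If the directions of $x$ and $x'$ have inner product at most $1/2$, it covers both with probability at most $\Psi(2t'/\sqrt3)\le pe^{-t^2/6}$. The other pairs have $q'\otimes q'$-measure at most $e^{2d/t^2-d/8}\le e^{-2k}$, because $\pi_0$ is rotation invariant.

Let $u_i$ be the $q'$-mass not covered by $a_1,\dots,a_i$, and let $Y_i=u_{i-1}-u_i\ge0$. Given $a_1,\dots,a_{i-1}$, the variable $Y_i$ has mean $pu_{i-1}$ and second moment at most $2pe^{-2k}$. Put $\lambda=e^{2k}/8$. On $\{u_{i-1}\ge1/4\}$, the conditional mean of $e^{-\lambda Y_i}$ is at most
\[
1-\lambda p/4+\lambda^2pe^{-2k}\le e^{-\lambda p/8}.
\]
Since $\sum_iY_i\le1$, iteration gives $\P(u_M\ge1/4)\le e^{\lambda-\lambda pM/8}\le e^{-\lambda}$. Outside this event the covered mass is at least $1/2$, so $\int W\ud q\ge d/t$.

As $2^{e^k}e^{-\lambda}+e^{-d}<c_2$, some admissible target has this property for every member $q$ of the family with $\KL(q\|\pi_0)\le d/(8t^2)$. By~\eqref{eq:KLpoly}, all members of the family satisfy $\KL(q\|\pi)\ge d/(96k)+\log c_2\ge cd/k$.
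\end{proof}

The same proof works with $\pi_0$ uniform on $B(1)$.

\subsection{A well-conditioned random field}

From now on $\kappa>1$ is fixed and constants may depend on it. Let $\log d\le k\le k_\star:=c_1\sqrt d/\log d$ and set
\[
\omega=\frac{320k}d,\qquad\sigma^2=\frac{c_0d}{k^2\log d},\qquad K(x,y)=e^{-\omega|x-y|^2/2}.
\]
The constant $c_0\le1$ is fixed in Lemma~\ref{lem:field}. We then choose $c_1$ so that $\sigma^2\ge200\log d$.

Let $G$ be the smooth centred Gaussian field on $\R^d$ with covariance $K$. Let $\chi(x)=\chi_0(|x|/\sqrt d)$, where $\chi_0$ is a fixed smooth $[0,1]$-valued function, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define
\[
g=\sigma\chi G+\tfrac12\sigma^2\chi^2,\qquad\mathcal Z=\int e^{-g}\ud\gamma,\qquad\pi=\mathcal Z^{-1}e^{-g}\gamma.
\]
Then $\E e^{-g(x)}=1$ for every $x$. Outside a ball, $\pi$ is proportional to $\gamma$. Its image under $\RC_\beta\circ\Gamma$ therefore has density of exact order $|x|^{-d-\beta}$ at infinity.

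Call $x$ and $y$ \emph{far} if $|x-y|^2\ge d/8$. Then $K(x,y)\le e^{-20k}$. Direct differentiation shows that, for all $x$ and $y$,
\begin{equation}
\label{eq:Kder}
|\nabla_xK|\le\sqrt{\omega K},\qquad\|\nabla_x\nabla_yK\|_{\mathrm{op}}\le2\omega\sqrt K.
\end{equation}
If a probability density $\mu$ has a convex potential with Hessian at most $\frac32I_d$, then $\mu\le(3/2)^{d/2}\gamma(0)$. Since $\gamma(0)\operatorname{vol}B(\sqrt d)\le e^{d/2}$, it follows that
\begin{equation}
\label{eq:smallball}
\mu\{x:x\text{ is not far from }y\}\le(3e/16)^{d/2}\le e^{-d/3}\qquad\text{for all }y.
\end{equation}

\begin{lem}
\label{lem:field}
Let $a=\min\{1/2,(\kappa-1)/(\kappa+1)\}$. If $c_0$ is small, there is an event $\mathcal E$ of probability at least $9/10$ on which
\begin{gather*}
\sup\|\nabla^2g\|_{\mathrm{op}}\le a,\qquad\sup|g|+\sigma^2/2\le d/25,\qquad\sup_{B(3\sqrt d)}|\nabla G|\le d\sqrt\omega,\\
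\mathcal Z\ge1-d^{-3},\qquad\pi\{|x|>2\sqrt d\}\le d^{-4}.
\end{gather*}
\end{lem}

\begin{proof}
Write $G(x)=\bar G(\sqrt\omega x)$, where $\bar G$ has covariance $e^{-|x-y|^2/2}$. Every derivative of $\bar G$ of order at most three along unit vectors has variance at most $15$. For $i\le2$, consider the Gaussian process $\nabla^i\bar G(x)[v_1,\dots,v_i]$, indexed by $|x|\le3\sqrt d$ and unit vectors $v_1,\dots,v_i$. Its canonical metric is bounded, with covering numbers at most $(C\sqrt d/\eps)^{3d}$. By Dudley's entropy bound and Markov's inequality, with probability at least $0.95$,
\[
\sup_{B(3\sqrt d)}\|\nabla^iG\|_{\mathrm{op}}\le C\omega^{i/2}\sqrt{d\log d},\qquad i=0,1,2.
\]
Also $\|\nabla^i\chi\|_{\mathrm{op}}\le Cd^{-i/2}\le C\omega^{i/2}$. Hence
\[
\|\nabla^2g\|_{\mathrm{op}}\le C\sigma\omega\sqrt{d\log d}+C\sigma^2/d\le C\sqrt{c_0},\qquad|g|\le Cd/k.
\]
This gives the first three claims.

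Next, $\E\mathcal Z=1$, and by~\eqref{eq:smallball},
\[
\Var\mathcal Z\le\iint(e^{\sigma^2K}-1)\ud\gamma\ud\gamma\le2\sigma^2e^{-20k}+e^{\sigma^2-d/3}\le d^{-10}.
\]
Finally, $\E[\mathcal Z\pi\{|x|>2\sqrt d\}]=\gamma\{|x|>2\sqrt d\}\le e^{-d/2}$. The last two claims follow from the inequalities of Chebyshev and Markov.
\end{proof}

On $\mathcal E$ we have $\int|x|^2\ud\pi\le11d$, so the image of $\pi$ under the fixed dilation $x\mapsto\sqrt{1-a}\,x$ belongs to $\cW(\kappa)$. Undoing this dilation preserves the size of a family and the order of a proposal. It thus suffices to prove the lower bounds for $\pi$ on $\mathcal E$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lawW}(b)]
Fix a law $q$. As $g$ is bounded, we may assume that $D:=\KL(q\|\gamma)<\infty$. The set $A=\{|x|>2\sqrt d\}\cup\{\ud q/\ud\gamma>e^{d/10}\}$ has $\gamma(A)\le e^{-d/11}$. Hence $q(A)\le11(D+1)/d$ by~\eqref{eq:entropy_ineq}. By~\eqref{eq:smallball}, the centred Gaussian variable $Y_q=\sigma\int_{A^c}G\ud q$ has variance at most
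\[
\sigma^2\bigl(e^{-20k}+e^{d/5-d/3}\bigr)\le e^{-18k}.
\]
So $\P(Y_q<-1)\le\exp(-e^{18k}/2)$. By a union bound, there is a realisation in $\mathcal E$ with $Y_q\ge-1$ for all $q$ in the family. For this realisation,
\[
\KL(q\|\pi)=D+\int g\ud q+\log\mathcal Z\ge D-1+\frac{\sigma^2}2-\frac d{25}\,q(A)-1\ge\frac{\sigma^2}2-3\ge\frac{\sigma^2}4.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bounds on mixing times}

We first show that long jumps are almost never accepted. A typical point of $\pi$ lies where $G$ is unusually low, and a proposal from a small family cannot locate another such point at a distance.

\begin{prop}
\label{prop:jumps}
Fix a proposal $Q$. Let $R^2=k(\log d)^2/c_0$ if $Q$ has order $0$, and $R^2=8(\log d)/\omega$ if $Q$ has order $1$. Let $\phi_Q$ be the probability, given $G$, that a stationary step of $P_{Q,\pi}$ has length greater than $R$. With $j=\lceil e^k\rceil$,
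\[
\P\bigl(\mathcal E\cap\{\phi_Q\ge d^{-3}\}\bigr)\le d^{-j}.
\]
\end{prop}

\begin{proof}
Put $M=8d^3j\le16e^{4k}$. Given $G$, draw $M$ independent stationary transitions, with starting points $x_l$ and proposals $y_l$. For $I\subset\{1,\dots,M\}$ with $|I|=j$, let $E_I$ be the event that:
\begin{enumerate}
\item[(i)] among the points $x_l$ ($l\le M$) and $y_l$ ($l\in I$), any two with different indices are far;
\item[(ii)] for $l\in I$ we have $|x_l|,|y_l|\le2\sqrt d$, $|x_l-y_l|>R$ and $|\nabla G(x_l)|\le d\sqrt\omega$;
\item[(iii)] $D:=\sum_{l\in I}(G(y_l)-G(x_l))\le0$.
\end{enumerate}

\noindent\underline{Step 1: frequent long jumps force some $E_I$.} Condition on a field in $\mathcal E$ with $\phi_Q\ge d^{-3}$. By reversibility, a stationary step is longer than $R$ and does not increase $G$ with probability at least $d^{-3}/2$. Requiring both endpoints to have norm at most $2\sqrt d$ leaves probability at least $d^{-3}/4$. Such a step ends at its proposal.

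The number of such steps among the $M$ is binomial with mean at least $2j$. It is therefore at least $j$ with probability at least $3/4$. Both endpoints of each transition have law $\pi$. By~\eqref{eq:smallball}, the endpoints of different transitions are all far, except with probability $4M^2e^{-d/3}\le1/4$. Consequently,
\begin{equation}
\label{eq:union}
\P\bigl(\mathcal E\cap\{\phi_Q\ge d^{-3}\}\bigr)\le2\sum_I\P(\mathcal E\cap E_I).
\end{equation}

\noindent\underline{Step 2: change of measure.} On $\mathcal E$ we have $\mathcal Z^{-M}\le e^{9j}$. Hence
\begin{equation}
\label{eq:plant}
\P(\mathcal E\cap E_I)\le e^{9j}\int\E\Bigl[e^{-\sum_lg(x_l)}\mathbf 1_{E_I}\Bigr]\gamma^{\otimes M}(\ud x),
\end{equation}
where the inner expectation is over $G$ and the proposals. We need only consider $x_1,\dots,x_M$ that are pairwise far, with $|x_l|\le2\sqrt d$ for $l\in I$. For these,
\[
\E e^{-\sum_lg(x_l)}\le\exp(\sigma^2M^2e^{-20k})\le2.
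\]
Let $\tilde\P$ be the probability measure obtained by tilting with this weight. By the Cameron--Martin formula,
\[
G=G^0-\sigma\sum_{i\le M}\chi(x_i)K(x_i,\cdot),
\]
where $G^0$ is centred Gaussian with covariance $K$ under $\tilde\P$.

For fixed points $y_l$ that satisfy the geometric conditions in (i) and (ii), put
\[
s=\sum_{l\in I}(1-K(x_l,y_l)),\qquad D^0=\sum_{l\in I}(G^0(y_l)-G^0(x_l)).
\]
The terms with different indices are controlled by (i), and we obtain
\begin{equation}
\label{eq:D}
D\ge D^0+\sigma s-\sigma jMe^{-20k}\ge D^0+\sigma s-1,\qquad\Var D^0\le2s+4j^2e^{-20k}\le2s+1.
\end{equation}
We claim that $\tilde\P(E_I)\le d^{-10j}$.

\noindent\underline{Step 3: proposals of order $0$.} Here the $y_l$ are independent of $G^0$. Since $\omega R^2/2=160(\log d)/\sigma^2\le1$, we have $s\ge80j(\log d)/\sigma^2\ge80$. By~\eqref{eq:D}, the conditional probability of (iii) is at most
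\[
\exp\Bigl(-\frac{(\sigma s-1)^2}{2(2s+1)}\Bigr)\le e^{-\sigma^2s/8}\le d^{-10j}.
\]

\noindent\underline{Step 4: proposals of order $1$.} For $l\in I$, the gradient of the potential at $x_l$ is $x_l+\sigma\nabla G(x_l)$. So $(y_l)_{l\in I}$ depends on the field only through $v=(\nabla G^0(x_l))_{l\in I}$. Given $v$ and these proposals, $D^0$ is Gaussian, with variance at most $2s+1$ and mean $b^\top\Sigma^{-1}v$. Here $\Sigma$ is the covariance of $v$, and $b$ is the covariance of $v$ with $D^0$ for fixed $y_l$.

The diagonal blocks of $\Sigma$ equal $\omega I_d$, and $\nabla_xK$ vanishes on the diagonal. The choice of $R$ gives $K(x_l,y_l)\le d^{-4}$. Under (i) and (ii), the estimates~\eqref{eq:Kder} yield
\begin{gather*}
\Sigma\succeq\omega(1-2je^{-10k})I_{jd}\succeq\tfrac\omega2I_{jd},\qquad|b_l|\le\sqrt\omega\,(d^{-2}+2je^{-10k})\le2\sqrt\omega\,d^{-2},\\
|v_l|\le d\sqrt\omega+\sigma M\sqrt\omega\,e^{-10k}\le2d\sqrt\omega.
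\end{gather*}
The conditional mean is thus at most $8j/d$ in absolute value, while $s\ge j/2$. Since $\sigma^2\ge200\log d$, the conditional probability of (iii) is at most
\[
\exp\Bigl(-\frac{(\sigma s-1-8j/d)^2}{2(2s+1)}\Bigr)\le e^{-\sigma^2s/8}\le d^{-10j}.
\]

This proves the claim for both orders. There are at most $(8ed^3)^j$ sets $I$. By~\eqref{eq:union} and~\eqref{eq:plant}, the probability in the proposition is at most $4(8e^{10}d^{-7})^j\le d^{-j}$.
\end{proof}

\begin{lem}[Short jumps imply slow mixing]
\label{lem:slow}
Let $\pi=e^{-U}$ with $\frac12I_d\preceq\nabla^2U\preceq\frac32I_d$, and let $P$ be $\pi$-reversible. Suppose that a stationary step is longer than $R\ge1$ with probability at most $d^{-3}$. Then $\tau_P(2,1/4)\ge d/(4000R^2)$ for large $d$.
\end{lem}

\begin{proof}
Let $(X_j)$ be the stationary chain. Strong log-concavity gives $\E|X_1-X_0|^4\le Cd^2$. By the Cauchy--Schwarz inequality, $\E|X_1-X_0|^2\le R^2+Cd^{-1/2}\le2R^2$. So some coordinate function $f$ has $\E(f(X_1)-f(X_0))^2\le2R^2/d$. Since $1-\lambda^j\le j(1-\lambda)$ on $[-1,1]$, the spectral theorem gives
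\[
\E(f(X_j)-f(X_0))^2\le2jR^2/d.
\]
The upper bound on the Hessian bounds the conditional densities of $f$ by $1/2$, and hence also its marginal density. Let $f_0$ be the median of $f$, let $A=\{f>f_0\}$, and let $\varsigma=\pi(\cdot\mid A)\le2\pi$. Then
\[
\varsigma P^j(A^c)\le2\pi\{f_0<f<f_0+\tfrac1{10}\}+2\P\bigl(|f(X_j)-f(X_0)|\ge\tfrac1{10}\bigr)\le\frac1{10}+\frac{400jR^2}d.
\]
For $j\le d/(4000R^2)$ this is at most $1/5$, whereas $\pi(A^c)=1/2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:lawT}]
Take a family of proposals with size exponent $k$. By Lemma~\ref{lem:field} and Proposition~\ref{prop:jumps}, with probability at least $9/10-(2/d)^j>0$ the event $\mathcal E$ holds and $\phi_Q<d^{-3}$ for every $Q$ in the family. Fix such a realisation.

For order $0$, Lemma~\ref{lem:slow} with $R^2=k(\log d)^2/c_0$ gives (a). For order $1$, the function $\mathsf T_1$ is non-increasing, so it suffices to take $k=k_\star$. Then $R^2=\sqrt d(\log d)^2/(40c_1)$, and Lemma~\ref{lem:slow} gives (b).
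\end{proof}

\end{document}
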